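# Provably Plain SGD Drives the 0-1 Loss to Zero Exponentially Fast, without Regularization or Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a margin condition, the test error of stochastic gradient descent (SGD) can decay exponentially in the number of samples $T$. Existing proofs need an $L_2$ penalty tuned to the unknown distribution. For unregularized SGD on the cross-entropy loss, the known guarantee is $\tilde O(1/(\gamma^2T))$, where $\gamma$ is the margin. We prove that the last iterate of unregularized SGD has exponentially small test error on every compactly supported distribution that is separable with a margin. This holds for every constant step size, momentum and initialization. We characterize the exponent by a variational formula that involves only the distribution. Without compactness, the error is at most $\exp(-T^{\gamma-o(1)})$, and the power $\gamma$ is optimal up to a constant factor. Exponential rates extend to multi-class models and to two-layer leaky-ReLU networks of any width. Finally, we show that label noise changes the answer: with a universal kernel, no consistent method is exponentially fast on any noisy distribution with infinite support.

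## 1 Introduction

The 0-1 loss of a classifier can converge much faster than the surrogate loss used to train it. Under a hard margin condition it converges exponentially fast, both for batch estimators [1, 2] and for SGD [3, 4, 5]. The SGD results add a penalty $\frac\lambda2\|w\|^2$. The parameter $\lambda$ must lie below a threshold that depends on the distribution, and the guaranteed exponent vanishes with $\lambda$. Nitanda and Suzuki [4] point out that this threshold is hard to specify in advance. Their assumptions also exclude noiseless labels.

For separable data, a different line of work studies SGD with a constant step size and no penalty. It gives test error $\tilde O(1/(\gamma^2T))$ [6, 7, 8]. This is optimal up to logarithms if the distribution may change with $T$, but it leaves open the learning curve on a fixed distribution.

The method behind the first group of results does not apply to the second setting. That method shows that the iterate concentrates exponentially around a point with a positive margin. Without a penalty the iterates diverge, and even their direction fails to concentrate exponentially (Section 6). This leaves the following question.

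> **Essential Question.** Does SGD on the cross-entropy loss attain exponentially small test error without regularization or tuning, and if so, with what exponent?

Our contributions are as follows.

1. We answer yes for the last iterate, on every compactly supported distribution that is separable with a margin. We give matching upper and lower large-deviation bounds, which depend on no hyperparameter.
2. We show that compactness cannot be dropped. Without it, the worst-case rate is $\exp(-T^{\Theta(\gamma)})$. We also prove that one-pass SGD converges to the population maximum-margin direction at every step size.
3. We obtain exponential rates for the non-convex training of leaky-ReLU networks, with no requirement on the width.
4. We prove that under label noise some tuning is unavoidable, for any algorithm.

## 2 Related Work

**Theory of Exponential Rates in Classification.** Exponential rates were proved for regularized risk minimizers [1], plug-in rules [2] and support vector machines [9]. For regularized SGD they were proved with the square loss [3], with smooth convex losses [4] and with random features [5]. Learning curves on a fixed distribution are also the subject of universal learning [10], which asks what the best algorithm for a class can achieve. We study the standard algorithm as it is.

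**Theory of Gradient Methods on Separable Data.** On a finite sample, gradient descent converges to the maximum-margin direction [11], at any constant step size [12]. SGD with a small constant step size does so too [13]. Test error bounds come from comparing the iterates with a separator of norm about $\log T/\gamma$ [6, 7, 8, 14]. We use this comparator, together with Novikoff's perceptron argument [15] and its leaky-ReLU version [16]. These works do not give exponentially small test error.

**Theory of Successive Projections.** Our "pushes" are steps of the relaxation method for linear inequalities, and Lemma 1 is its classical monotonicity property [17]. Evron et al. [18] related sequential training on separable tasks to successive projections. We use a similar correspondence to describe the rare trajectories of SGD.

## 3 Problem Setup

**Notations.** $\mathcal H$ is a separable real Hilbert space, and $B(z,r)$ is an open ball in it. We write $\sigma(s)=1/(1+e^{-s})$ and $L=\log T$. Asymptotic notation refers to $T\to\infty$ with everything else fixed.

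### 3.1 Data Distribution

**Definition 1 (Signed Features).** An example is a pair $(x,y)\in\mathcal H\times\{\pm1\}$. Let $\mu$ be the law of $z=yx$, and let $K$ be its support. Define
$$M(w)=\inf_{z\in K}\langle w,z\rangle,\qquad \gamma=\sup_{\|w\|=1}M(w),\qquad p(r)=\inf_{z\in K}\mu(B(z,r)).$$

If $K$ is compact, then $p(r)>0$ for every $r>0$. Indeed, finitely many balls of radius $r/2$ centered in $K$ cover $K$, and each $B(z,r)$ with $z\in K$ contains one of them.

### 3.2 Model

**Training Setting.** The classifier is $\operatorname{sign}\langle w,x\rangle$ and the loss is $\log(1+e^{-\langle w,z\rangle})$. Given i.i.d. samples $z_0,z_1,\dots$, SGD with step size $\eta_0>0$ and momentum $\beta\in[0,1)$ is
$$w_{t+1}=w_t+\eta_0\,\sigma(-m_t)z_t+\beta(w_t-w_{t-1}),\qquad m_t=\langle w_t,z_t\rangle .$$
Put $\eta=\eta_0/(1-\beta)$, and call $a_t=\eta\,\sigma(-m_t)$ the *weight* of step $t$.

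**Initialization Setting.** The point $w_{-1}=w_0\in\mathcal H$ is arbitrary and fixed.

**Testing Setting.** The 0-1 loss is $\operatorname{err}(w)=\mu\{z:\langle w,z\rangle\le0\}$.

## 4 Theoretical Results

Except in Proposition 1, we assume the following.

**Condition 1.** $\|z\|\le1$ on $K$, and $\gamma>0$.

Nothing is required of $\eta_0$, $\beta$ or $w_0$. Under Condition 1, $M$ is 1-Lipschitz. The minimum-norm point of the closed convex hull of $K$ is $\gamma u$, where $u$ is the maximum-margin unit vector. The exponent is described by a deterministic process.

**Definition 2 (Pushes and Rate Function).** A *push* along $z\in K$ with weight $\alpha\ge0$ is a move $v\to v+\alpha z$ such that $\langle v+\alpha z,z\rangle\le1$. Write $v\rightsquigarrow v'$ if finitely many pushes, possibly none, lead from $v$ to $v'$. For $\delta\in\mathbb R$, define
$$D(\delta)=\{v:\ 0\rightsquigarrow v\rightsquigarrow v'\text{ for some }v'\text{ with }M(v')<\delta\},$$
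$$q(\delta)=\lim_{\varepsilon\downarrow0}\ \sup_{v\in D(\delta)}\mu\{z:\langle v,z\rangle\ge1-\varepsilon\},\qquad I(\delta)=-\log q(\delta),$$
with $\sup\emptyset=0$.

Thus $q(\delta)$ is the largest fraction of the data that can be fitted by a reachable point whose margin can still fall below $\delta$. The function $I$ is non-increasing. We denote its one-sided limits by $I(\delta-)\ge I(\delta+)$.

**Theorem 1 (Exponential Convergence of the 0-1 Loss).**

(a) For every $\delta\in\mathbb R$, every limit point of $-\frac1T\log\mathbb P\big(M(w_T)\le\delta\log T\big)$ lies in $[I(\delta+),I(\delta-)]$.

(b) Every limit point of $-\frac1T\log\mathbb E\operatorname{err}(w_T)$ lies in $[I(0+),I(0-)]$.

(c) For $\delta\in[0,1)$ we have $q(\delta)\le1-p(\gamma^2(1-\delta)/16)$. In particular, if $K$ is compact, then $p(\gamma^2/32)>0$ and
$$\mathbb E\operatorname{err}(w_T)\ \le\ \mathbb P\big(\operatorname{err}(w_T)>0\big)\ \le\ \exp\big(-p(\gamma^2/32)\,T+o(T)\big).$$

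Hence $O(\log(1/\varepsilon))$ samples suffice for expected error $\varepsilon$ when $K$ is compact, which is automatic in finite dimension. Since $I$ is monotone, part (a) gives the exact exponent for all but countably many $\delta$. When $I$ jumps at zero, both endpoints in (b) can occur (Section 6).

**Corollary 1 (Kernels and Multiple Classes).** In each of the following settings there is $c>0$ such that the expected test error of $w_T$ is at most $e^{-cT}$ for all large $T$.

(a) The inputs lie in a compact metric space $\mathcal X$, and the two classes lie in disjoint closed sets. The features come from a continuous kernel, bounded by one, that is *universal*: its Hilbert space is dense in $C(\mathcal X)$.

(b) There are $C$ classes. An example is the tuple $(z^1,\dots,z^{C-1})$ of differences between the feature vector of the true label and those of the other labels. The loss is $\log(1+\sum_ie^{-\langle w,z^i\rangle})$. The tuples have compact support, and the set $K$ of all their components satisfies Condition 1.

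The next result removes compactness.

**Theorem 2 (Beyond Compact Support).**

(a) For $0<c<c'<1$ and all large $T$,
$$\mathbb P\big(\|\gamma w_T/\log T-u\|>c'\big)\le\exp(-T^c).$$
Consequently $w_T/\log T\to u/\gamma$ almost surely. Moreover, for every $c\in(0,\gamma)$ we have $\mathbb E\operatorname{err}(w_T)\le\exp(-T^c)$ for all large $T$.

(b) For every $\gamma\in(0,1/5)$ there is a distribution on $\ell^2$ with margin $\gamma$ on which $\mathbb E\operatorname{err}(w_T)\ge\exp(-T^{5\gamma+o(1)})$, for every $\eta_0$, $\beta$ and $w_0$. On the same distribution, the hard-margin support vector machine has expected error at most $2^{-T}$.

We next consider the network
$$f(W,x)=\sum_{j=1}^ks_j\,\psi(\langle w^j,x\rangle),\qquad \psi(a)=\max(a,\tau a),\quad\tau\in(0,1].$$
The outer weights $s_j\in\{\pm k^{-1/2}\}$ are fixed. The matrix $W$, with rows $w^j$ and Frobenius norm $\|W\|$, is trained on the logistic loss by SGD with step size $\eta$ and no momentum. Any value $\psi'(0)\in[\tau,1]$ may be used. Put $\Gamma=\tau\gamma$. Let $\tilde p(r)$ be the infimum, over support points $(x,y)$, of the probability of $B(x,r)\times\{y\}$. It is positive when the support is compact.

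**Theorem 3 (Leaky-ReLU Networks of Any Width).**

(a) If $\log T\ge\max(1,\eta,\|W_0\|)$, the averaged predictor $\frac1T\sum_{t<T}f(W_t,\cdot)$ has expected test error at most
$$\exp\Big(-\frac{\Gamma\,\tilde p(\Gamma/20)}{48}\,T+\frac{12\sqrt T\log T}{\eta\Gamma^2}\Big).$$

(b) If the support is finite and its smallest atom has mass $p_{\min}$, the last iterate $f(W_T,\cdot)$ has expected test error at most $(1-p_{\min})^Te^{o(T)}$.

With $\tau=k=1$, part (a) is a non-asymptotic bound for ordinary iterate averaging in the linear model.

Finally, we turn to label noise. Let $\mathcal H$ belong to a continuous universal kernel on a compact metric space $\mathcal X$. Let $\mathcal P$ be the class of distributions with $\mathbb P(y=1\mid x)=\sigma(g(x))$, where $g\in\mathcal H$ and $|g|$ is bounded away from zero on the support of $x$. This is the logistic setting of [4], in which a suitably chosen $\lambda$ gives an exponential rate.

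**Proposition 1 (Label Noise Forces Tuning).** Suppose a learning rule has expected excess 0-1 loss $\mathcal E_T(P)\to0$ for every $P\in\mathcal P$. Then $\frac1T\log\mathcal E_T(P)\to0$ for every $P\in\mathcal P$ whose input distribution has infinite support.

**Remark 1 (Comparison with Related Work).** On a fixed distribution, Theorems 1 and 2 replace the polynomial rates of [6, 7, 8] by exponential and stretched-exponential ones. Unlike [3, 4, 5], they need no penalty and no restriction on the step size, and they come with lower bounds. Proposition 1 uses a standard change of measure. It resembles the $e^{-o(T)}$ barrier in agnostic universal learning [19], but it holds inside the well-specified hard-margin class, at each distribution with infinite support.

## 5 Proof Idea

We do not bound the distance from $w_t$ to any fixed point. We show instead that every SGD trajectory, divided by $\log T$, stays close to a sequence of pushes. Once such a sequence nearly fits the whole support, no later samples can make it misclassify. Until then, each sample has a constant chance of causing a significant update, and only $o(T)$ such updates are possible. The lemmas below are proved in Appendix B.

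### 5.1 Geometry of Pushes

**Lemma 1.** A push along $z$ does not increase the distance to any $v^*$ with $\langle v^*,z\rangle\ge1$. Consequently, if $0\rightsquigarrow v$, then $\|v\|\le2/\gamma$, and the pushes used have total weight at most $2/\gamma^2$.

### 5.2 The Skeleton of a Trajectory

Put $b=\|w_0\|+\eta\beta/(1-\beta)+2\eta$ and $A_T=2(L+b)/\gamma^2+\eta$.

**Lemma 2.** The following hold for every $T\ge2$ and every sequence of samples in $K$.

(a) There are points $v_0=0,v_1,\dots,v_T$ with $\|w_t/L-v_t\|\le3b/(\gamma L)$, such that each $v_{t+1}$ equals $v_t$ or arises from it by a push along $z_t$.

(b) $\sum_{t<T}a_t\le A_T$. For every $h\ge0$, at most $2e^hA_T/\eta$ steps $t<T$ have $m_t\le h$.

In particular, for all large $T$,
$$\max_{t\le T}\|w_t\|\le3L/\gamma,\qquad A_T\le3L/\gamma^2.\tag{1}$$

### 5.3 The Probability of a Rare Trajectory

By Lemma 2(b), all but $o(T)$ samples are already fitted when they arrive. This is unlikely if the iterate never fits more than a fraction $q$ of the data.

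**Lemma 3.** For fixed $\varepsilon,q\in(0,1)$,
$$\mathbb P\Big(\mu\{z:\langle w_t,z\rangle>(1-\varepsilon)L\}\le q\ \text{ for all }t<T\Big)\le q^Te^{o(T)}.$$

Conversely, $o(T)$ prescribed samples can imitate any finite sequence of pushes. The only exponential cost is that of waiting at one point of the sequence.

**Lemma 4.** Let $0\rightsquigarrow v\rightsquigarrow v'$, let $\varepsilon\in(0,1/2]$, and let $G=\{z\in K:\langle v,z\rangle\ge1-\varepsilon\}$. Then
$$\mathbb P\big(\|w_T/L-v'\|\le11\varepsilon/\gamma\big)\ge\mu(G)^Te^{-o(T)}.$$

## 6 Examples

**An exact exponent.** Let $K=\{z^1,z^2\}$, with masses $p_1,p_2$ and $\langle z^1,z^2\rangle<0$. One push reaches $z^i/\|z^i\|^2$, which fits $z^i$ and misclassifies the other point. Together with Theorem 1(c), this gives $I(0\pm)=-\log\max(p_1,p_2)$. So the exponent in Theorem 3(b) cannot be improved in general.

**Both endpoints occur.** Let $\mu$ be uniform on $\{e_1,e_2\}$ and let $\beta=0$. Then $I(0+)=\log2$ and $I(0-)=\infty$. The expected error is $2^{-T}$ from $w_0=0$, and it is zero from $w_0=e_1+e_2$.

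**The iterate does not concentrate exponentially.** Let $K=\{(\frac12,0),(\frac12,\frac12)\}$. By Theorem 2, $w_T/L\to(2,0)$ almost surely. However, $0\to(1,1)\to(2,1)$ is a sequence of pushes, and $M((2,1))=1$. By Lemma 4, $w_T/L$ lies in any given neighborhood of $(2,1)$ with probability $e^{-o(T)}$.

**A mistake bound is not enough.** Let $z$ be uniform on the unit arc with angles in $[-\pi/3,\pi/3]$, and run the perceptron from zero. With probability $\Omega(1/T)$, its first sample has angle in $[\pi/6+1/T,\pi/6+2/T]$. Its error is then $\Theta(1/T)$, and with constant probability it makes no further update. Its expected error is therefore $\Omega(T^{-2})$, whereas that of logistic SGD is exponentially small.

## 7 Conclusion

On compactly supported data that are separable with a margin, plain SGD on the cross-entropy loss has an exponential learning curve. Its large deviations are governed by a relaxation process that depends only on the distribution. Without compactness the rate can become stretched-exponential. With label noise and a universal kernel, no consistent method is exponentially fast on infinitely supported data.

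## A Limitations

Theorems 1 and 2 are asymptotic, and their proofs take effect only when $\log T$ is large compared with $1/\gamma$. Theorem 3(a) avoids this by averaging. The powers $\gamma$ and $5\gamma$ in Theorem 2 differ by a constant factor. For networks, we treat the last iterate only when the support is finite.

## B Preliminary Lemmas

We use the inequalities $1-e^m\le\sigma(-m)\le\min(1,e^{-m})$. We also use $\sigma(-m)\ge e^{-h}/2$ whenever $m\le h$ and $h\ge0$.

**Proof of Lemma 1.** For a push,
$$\|v+\alpha z-v^*\|^2-\|v-v^*\|^2=2\alpha\langle v+\alpha z-v^*,z\rangle-\alpha^2\|z\|^2\le0.$$
If $0\rightsquigarrow v$, the choice $v^*=u/\gamma$ gives $\|v-u/\gamma\|\le1/\gamma$, so $\|v\|\le2/\gamma$. Each push increases $\langle v,u\rangle$ by at least $\gamma\alpha$, which bounds the total weight. ∎

**Proof of Lemma 2.** Let $d_t=w_t-w_{t-1}$. Then $d_{t+1}=\beta d_t+(1-\beta)a_tz_t$, so $\|d_t\|\le\eta$. The sequence $w_t+\frac\beta{1-\beta}d_t$ has increments $a_tz_t$. Hence
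$$\Big\|w_t-\sum_{s<t}a_sz_s\Big\|\le b-2\eta.\tag{2}$$

Let $S_t=\sum_{s<t}a_sz_s\mathbf 1\{m_s\le L\}$. Each omitted step has weight at most $\eta/T$, so $\|w_t-S_t\|\le b-\eta$ for $t\le T$. A retained step satisfies
$$\langle S_{t+1},z_t\rangle\le m_t+(b-\eta)+\eta\le L+b.$$
Thus $v_t=S_t/(L+b)$ moves by pushes. By Lemma 1, $\|w_t-Lv_t\|\le b+2b/\gamma\le3b/\gamma$, which proves (a).

By Lemma 1, the retained steps have total weight at most $2(L+b)/\gamma^2$. The omitted steps have total weight at most $\eta$. A step with $m_t\le h$ has weight at least $\eta e^{-h}/2$. This proves (b). ∎

**Proof of Lemma 3.** Let $E_t$ be the event that both $\mu\{z:\langle w_t,z\rangle>(1-\varepsilon)L\}\le q$ and $m_t>(1-\varepsilon)L$. Its probability given $z_0,\dots,z_{t-1}$ is at most $q$.

Put $N=\lceil2T^{1-\varepsilon}A_T/\eta\rceil$. On the event in the lemma, Lemma 2(b) shows that at least $T-N$ of the $E_t$ occur. A union bound over their indices gives probability at most $T^Nq^{T-N}$. This is $q^Te^{o(T)}$, since $N\log T=o(T)$. ∎

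For Lemma 4, we first imitate a single push.

**Lemma 5.** For every push $v\to v+\alpha z$ there is a 1-Lipschitz map $\Phi:\mathcal H\to\mathcal H$ with $\Phi(v)=v+\alpha z$ and the following property. For each $r\in(0,1)$ there are integers $n=n_T=o(T)$ such that, for all large $T$,
$$\|w_{t+n}/L-\Phi(w_t/L)\|\le25r/\gamma^3$$
whenever $t+n\le T$ and $z_t,\dots,z_{t+n-1}\in B(z,r)$.

*Proof.* Let $h=\langle v+\alpha z,z\rangle\le1$, and define
$$F(g)=\begin{cases}\max(g,h),&h>0,\\ \min\big(g+\alpha\|z\|^2,\ \max(g,0)\big),&h\le0,\end{cases}\qquad \Phi(x)=x+\frac{F(\langle x,z\rangle)-\langle x,z\rangle}{\|z\|^2}\,z.$$
The map $\Phi$ changes only the coordinate along $z$, and $F$ is 1-Lipschitz. So $\Phi$ is 1-Lipschitz. Also $F(\langle v,z\rangle)=h$, so $\Phi(v)=v+\alpha z$.

Put $x=w_t/L$, $\alpha_i=L^{-1}\sum_{s=t}^{t+i-1}a_s$ and $g_i=\langle x,z\rangle+\alpha_i\|z\|^2$. The sequence $g_i$ is non-decreasing, with increments at most $\eta/L$. By (1) and (2), for large $T$,
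$$\|w_{t+i}/L-x-\alpha_iz\|\le4r/\gamma^2\quad(i\le n),\qquad |m_{t+i}/L-g_i|\le\kappa:=7r/\gamma^2\quad(i<n).$$
Since $\|z\|\ge\gamma$, it suffices to prove $|g_n-F(g_0)|\le3\kappa$.

*Case $h>0$.* Take $n=\lceil T^{(1-r)h}\rceil$. A step with $g_i\ge h+\kappa$ has weight at most $\eta T^{-h}$, so these steps have total weight at most $2\eta$. Hence $g_n\le\max(g_0,h)+\kappa+3\eta/L$.

Suppose $g_n<(1-r)h-2\kappa$. Then all $n$ steps have margin at most $h'L$, where $h'=\max(0,(1-r)h-\kappa)<(1-r)h$. This contradicts Lemma 2(b) for large $T$. Hence $g_n\ge\max(g_0,h)-3\kappa$.

*Case $h\le0$.* Take $n=\lfloor\alpha L/\eta\rfloor$, so that $g_n\le g_0+\alpha\|z\|^2$. A step with $g_i\ge2\kappa$ has weight at most $\eta T^{-\kappa}$. Hence also $g_n\le\max(g_0,0)+2\kappa+o(1)$, and so $g_n\le F(g_0)+3\kappa$.

If $g_n>-2\kappa$, then $g_n\ge\max(g_0,0)-2\kappa$. Otherwise every step has weight at least $\eta(1-T^{-\kappa})$, and $g_n\ge g_0+\alpha\|z\|^2-o(1)$. In both cases $g_n\ge F(g_0)-3\kappa$. ∎

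**Proof of Lemma 4.** Fix push sequences from $0$ to $v$ and from $v$ to $v'$, with $J$ pushes in total. Choose $r\in(0,1)$ with $25Jr/\gamma^3\le\varepsilon$. Prescribe the samples in three stages of deterministic lengths:

1. the blocks of Lemma 5 for the pushes from $0$ to $v$;
2. samples in $G$, for as many steps as make the total length $T$;
3. the blocks of Lemma 5 for the pushes from $v$ to $v'$.

The blocks contain $o(T)$ samples, each required to lie in one of $J$ fixed balls of positive mass. The prescription therefore has probability at least $\mu(G)^Te^{-o(T)}$.

The maps $\Phi$ are 1-Lipschitz, so the errors of the blocks add. After the first stage, $\|w_t/L-v\|\le\varepsilon$.

For the second stage, put $v^*=v/(1-\varepsilon)$. Then $\langle v^*,z\rangle\ge1$ on $G$, and $\|v^*-v\|\le4\varepsilon/\gamma$. By Lemma 1, the distance from the skeleton $v_t$ to $v^*$ does not increase during this stage. At its end, $\|w_t/L-v\|\le\varepsilon+8\varepsilon/\gamma+o(1)\le10\varepsilon/\gamma$.

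The third stage adds an error of at most $\varepsilon$. ∎

## C Exponential Convergence of the 0-1 Loss

**Proof of Theorem 1.**

*Upper bounds on the probabilities.* Fix $\delta'>\delta$. We may assume $q(\delta')<1$. Take $q'\in(q(\delta'),1)$, and choose $\varepsilon\in(0,1)$ such that
$$\mu\{z:\langle v,z\rangle\ge1-2\varepsilon\}\le q'\qquad\text{for all }v\in D(\delta').$$
Let $T$ be so large that $3b/(\gamma L)<\min(\varepsilon,\delta'-\delta)$.

Suppose $M(w_T)\le\delta L$. By Lemma 2(a), $M(v_T)<\delta'$ and $0\rightsquigarrow v_t\rightsquigarrow v_T$. So every $v_t$ belongs to $D(\delta')$. It follows that $\mu\{z:\langle w_t,z\rangle>(1-\varepsilon)L\}\le q'$ for all $t<T$. By Lemma 3,
$$\mathbb P(M(w_T)\le\delta L)\le(q')^Te^{o(T)}.$$
Let $q'\downarrow q(\delta')$ and then $\delta'\downarrow\delta$. This gives the endpoint $I(\delta+)$ in (a). Since $\operatorname{err}(w)>0$ implies $M(w)\le0$, it also gives the endpoint $I(0+)$ in (b).

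*Lower bounds on the probabilities.* Fix $\delta'<\delta$. We may assume $q(\delta')>0$. Take $0<\varepsilon<\min(1/2,q(\delta'))$ with $11\varepsilon/\gamma<\delta-\delta'$. By Definition 2, there are $0\rightsquigarrow v\rightsquigarrow v'$ with $M(v')<\delta'$ and $\mu(G)\ge q(\delta')-\varepsilon$, where $G$ is as in Lemma 4. On the event of Lemma 4 we have $M(w_T)<\delta L$. Hence
$$\mathbb P(M(w_T)\le\delta L)\ge(q(\delta')-\varepsilon)^Te^{-o(T)}.$$
If $\delta=0$, then on the same event $w_T$ misclassifies all of $\{z\in K:\langle v',z\rangle<\delta'\}$. This set is non-empty and relatively open in $K$, so it has a positive mass that does not depend on $T$. Letting $\varepsilon\downarrow0$ and then $\delta'\uparrow\delta$ completes (a) and (b).

*Positivity of the exponent.* Let $\delta\in[0,1)$ and $\theta=\gamma(1-\delta)/4$. Suppose $0\rightsquigarrow v$ and $M(v)\ge1-\theta$. The point $v^*=v/(1-\theta)$ satisfies $M(v^*)\ge1$ and $\|v-v^*\|\le4\theta/\gamma=1-\delta$. By Lemma 1, every $v'$ with $v\rightsquigarrow v'$ has $\|v'-v^*\|\le1-\delta$. Thus $M(v')\ge\delta$, and $v\notin D(\delta)$.

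So for every $v\in D(\delta)$ there is $z^0\in K$ with $\langle v,z^0\rangle<1-\theta$. Since $\|v\|\le2/\gamma$, we get $\langle v,z\rangle<1-\theta/2$ on $B(z^0,\gamma\theta/4)$. Hence $q(\delta)\le1-p(\gamma\theta/4)$. The last claim in (c) follows from (a) and $I(0+)\ge I(1/2)\ge p(\gamma^2/32)$. ∎

**Proof of Corollary 1.** (a) Some continuous function equals $1$ on one class and $-1$ on the other. Approximating it within $1/2$ by an element of $\mathcal H$ shows that $\gamma>0$. The feature map is continuous, so $K$ is compact and Theorem 1(c) applies.

(b) Put $m_t^i=\langle w_t,z_t^i\rangle$ and $m_t=\min_im_t^i$. The increment $a_tz_t$ becomes $\sum_ia_t^iz_t^i$, where $a_t^i=\eta e^{-m_t^i}/(1+\sum_je^{-m_t^j})$. These weights satisfy
$$a_t^i\le\eta e^{-m_t^i},\qquad \eta\,\sigma(-m_t)\le\sum_ia_t^i\le\eta.$$
In the proof of Lemma 2, retain the terms with $m_t^i\le L$ and apply them one at a time. The omitted weight is at most $C\eta$. So Lemma 2 holds with up to $C-1$ pushes per step, after replacing $b$ by $b+C\eta$ and adding $C\eta$ to $A_T$. Lemma 3 then holds with $\min_i\langle w_t,z^i\rangle$ in place of $\langle w_t,z\rangle$.

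If the test error is positive, then $M(w_T)\le0$, so every $v_t$ lies in $D(1/2)$ for large $T$. By the positivity argument, $\min_i\langle v_t,z^i\rangle<1-\gamma/16$ on a ball of tuples of radius $\gamma^2/32$ centered in the support. By compactness, the masses of such balls are bounded below. Lemma 3 with $\varepsilon=\gamma/32$ finishes the proof. ∎

## D Beyond Compact Support

**Proof of Theorem 2(a).** Fix $c_1\in(c,c')$ and a small $\varepsilon>0$. Define
$$R_t=\sum_{s<t}a_sz_s\mathbf 1\{m_s\le(1+\varepsilon)\log(s+1)\},\qquad Y_t=\gamma\langle R_t,u\rangle.$$
The sequence $Y_t$ is non-negative and non-decreasing. The omitted weight is at most $\eta(1+1/\varepsilon)$. With $b'=b+\eta/\varepsilon$, inequality (2) gives $\|w_t-R_t\|\le b'-\eta$.

*Step 1: a deterministic inequality.* Put $h_s=(1+\varepsilon)\log(s+1)+b'$. A retained step has $\langle R_{s+1},z_s\rangle\le h_s$ and $Y_{s+1}-Y_s\ge\gamma^2a_s$. So at every step,
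$$\gamma^2\big(\|R_{s+1}\|^2-\|R_s\|^2\big)\le2h_s(Y_{s+1}-Y_s).$$
Summing by parts and completing the square gives
$$\|\gamma R_T-h_Tu\|^2\le h_T^2-2\sum_{s=1}^TY_s(h_s-h_{s-1}).\tag{3}$$

*Step 2: a lower bound on $Y_s$.* Let $r=\varepsilon\gamma/24$. Choose finitely many points $z^j\in K$ whose convex hull comes within $r$ of $\gamma u$. Put $p_0=\min_j\mu(B(z^j,r))>0$.

Suppose $Y_s<(1-\varepsilon)\log s$, and let $t<s$. Then $\langle w_t,\gamma u\rangle\le(1-\varepsilon)\log s+b'$. So for some $j$ and every $z\in B(z^j,r)$,
$$\langle w_t,z\rangle\le(1-\varepsilon)\log s+b'+2r\|w_t\|\le(1-\varepsilon/2)\log s.$$
The last inequality holds for large $s$, by (1) at horizon $s$. Lemma 3 at horizon $s$, with $q=1-p_0/2$, gives
$$\mathbb P\big(Y_s<(1-\varepsilon)\log s\big)\le e^{-p_0s/3}\qquad\text{for large }s.$$
Sum this over $s\ge T^{c_1}$. For large $T$, with probability at least $1-\exp(-T^c)$, we have $Y_s\ge(1-\varepsilon)\log s$ for all $s\ge T^{c_1}$.

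*Step 3: conclusion.* On that event, the right side of (3) is at most
$$\big[(1+\varepsilon)^2-(1-\varepsilon^2)(1-c_1^2)+o(1)\big]L^2.$$
Apart from the $o(1)$ term, the bracket tends to $c_1^2$ as $\varepsilon\downarrow0$. Also $h_T/L\to1+\varepsilon$. So for small $\varepsilon$ and large $T$, $\|\gamma w_T/L-u\|\le c'$.

Almost sure convergence follows from the Borel–Cantelli lemma. If $c'<\gamma$, the same inequality gives $M(\gamma w_T/L)\ge\gamma-c'>0$, so the error is zero. ∎

**Proof of Theorem 2(b).** Give mass $1/2$ to $\gamma e_0$. For each $j\ge1$, give mass $2^{-j-2}$ to each of
$$z_j^+=\gamma(e_0+e_j),\qquad z_j^-=\gamma e_0-0.9\,e_j.$$
Condition 1 holds with margin exactly $\gamma$ and $u=e_0$. Once $\gamma e_0$ has been sampled, the support vector machine outputs $e_0/\gamma$, which has zero error.

For SGD, let $j=\lceil\log_2T\rceil$, so that each $z_j^\pm$ has mass in $[1/(8T),1/(4T)]$. Let $n=\lceil T^{5\gamma}\rceil$. Consider the event that the first $n$ samples equal $z_j^+$ and none of the other $T-n$ equals $z_j^\pm$. Its probability is at least $(8T)^{-n}/2$.

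On this event put $A=\sum_{s<n}a_s$. By (2), the first $n$ margins are at most $2\gamma^2A+b$. Lemma 2(b) then gives $2\gamma^2A\ge\log n-o(L)$, that is, $\gamma A\ge2.5L-o(L)$. By (2) again, $\langle w_T,e_j\rangle\ge2.5L-o(L)$. Lemmas 1 and 2(a) give $\gamma\|w_T\|\le2L+3b$. Therefore
$$\langle w_T,z_j^-\rangle\le2L-2.25L+o(L)<0$$
for large $T$. It follows that $\mathbb E\operatorname{err}(w_T)\ge(8T)^{-n-1}/2=\exp(-T^{5\gamma+o(1)})$. ∎

## E Leaky-ReLU Networks

**Proof of Theorem 3.** The update is $W_{t+1}=W_t+a_tG_t$. Here $m_t=y_tf(W_t,x_t)$, $a_t=\eta\,\sigma(-m_t)$, and $G_t$ has rows $y_ts_j\psi'(\langle w_t^j,x_t\rangle)x_t$. Let $V$ have rows $s_ju$, so that $\|V\|=1$. Then
$$\|G_t\|\le1,\qquad\langle G_t,W_t\rangle=m_t,\qquad\langle G_t,V\rangle\ge\Gamma.$$
Moreover, $f(W,x)$ is 1-Lipschitz in $W$ and $\|W\|$-Lipschitz in $x$.

Assume $L\ge\max(1,\eta,\|W_0\|)$. For $t\le T$, put $A=\sum_{s<t}a_s$. The inner product with $V$ gives $\Gamma A\le\|W_t\|+L$. A step with $m_s>L$ has $a_sm_s\le\eta L/T$. Hence
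$$\|W_t\|^2\le\|W_0\|^2+\sum_{s<t}(2a_sm_s+a_s^2)\le3L^2+3LA.$$
Combining these two inequalities gives
$$\max_{t\le T}\|W_t\|\le5L/\Gamma,\qquad\sum_{s<T}a_s\le6L/\Gamma^2.\tag{4}$$

(a) Call $t<T$ *bad* if some support point has $yf(W_t,x)<L/4$, and let $N_1$ be the number of bad times. If $N_1\le\Gamma T/24$, then by (4) the averaged margin is at least $\frac{23}{24}\cdot\frac L4-\frac{5L}{24}>0$ on the whole support.

Put $\tilde p=\tilde p(\Gamma/20)$. At a bad time, the Lipschitz bound and (4) show that $m_t\le L/2$ has conditional probability at least $\tilde p$. Let $N_2$ count the bad times at which this happens. Since $1-\tilde p(1-1/e)\le e^{-\tilde p/2}$, iterated conditioning gives $\mathbb E\exp(\tilde pN_1/2-N_2)\le1$. By (4), $N_2\le12\sqrt TL/(\eta\Gamma^2)$ always. Markov's inequality now gives the stated bound on $\mathbb P(N_1>\Gamma T/24)$.

(b) Components of the rows orthogonal to the data neither change nor affect the output. So we may assume that $\mathcal H$ is finite-dimensional. With $(x^i,y^i)$ denoting the atoms, define the compact sets
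$$\mathcal C_\varepsilon=\{W:\ \|W\|\le5/\Gamma,\ \min_iy^if(W,x^i)\ge1-\varepsilon\}.$$
For $W^*\in\mathcal C_0$, choose $\rho\in(0,1/2]$ so that every non-zero preactivation of $W^*$ on an atom keeps its sign throughout $B(W^*,\rho)$. Zero preactivations contribute nothing to $\langle G_s,W^*\rangle$. Hence
$$W_s/L\in B(W^*,\rho)\quad\Longrightarrow\quad\langle G_s,W^*\rangle=y_sf(W^*,x_s)\ge1.$$
Finitely many of the balls $B(W^*,\rho/2)$ cover $\mathcal C_0$. The sets $\mathcal C_\varepsilon$ decrease to $\mathcal C_0$, so these balls also cover $\mathcal C_\varepsilon$ for some $\varepsilon\in(0,1)$.

Suppose $W_t/L\in\mathcal C_\varepsilon$ for some $t<T$, and take a covering ball $B(W^*,\rho/2)$ that contains it. As long as $W_s/L\in B(W^*,\rho)$,
$$\|W_{s+1}-LW^*\|^2-\|W_s-LW^*\|^2\le2a_s(m_s-L)+a_s^2\le2\eta/T+\eta a_s.$$
By (4), these bounds sum to $O(L)$, which is less than $3\rho^2L^2/4$ for large $T$. So $W_s/L$ stays in $B(W^*,\rho)$ until time $T$. Then $W_T$ has margin at least $L/2$ on every atom.

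A positive test error therefore requires that, at every $t<T$, some atom has margin below $(1-\varepsilon)L$. The proof of Lemma 3, with (4) in place of Lemma 2(b), bounds the probability of this by $(1-p_{\min})^Te^{o(T)}$. ∎

## F Label Noise

**Proof of Proposition 1.** Let $P\in\mathcal P$ have logit $g$ and input law $\nu$ with infinite support. The excess loss of a classifier $h$ is $\int|2\sigma(g)-1|\,\mathbf 1\{h\ne\operatorname{sign}g\}\,d\nu$. Fix $\varepsilon\in(0,1/2)$ smaller than the infimum of $|g|$ on the support.

There are arbitrarily many disjoint open balls centered in the support. So one of them, $U$, has $\nu(U)\le\varepsilon$. Let $U_0$ be the concentric closed ball of half the radius. Then $\nu(U_0)>0$.

Choose a continuous function $\chi$ equal to $-1$ on $U_0$ and to $1$ outside $U$. By universality, choose $g'\in\mathcal H$ with $\|g'-\chi g\|_\infty\le\varepsilon$. Let $P'$ have logit $g'$, and let its input law be $\nu$ conditioned on $U_0\cup U^c$. Then $P'\in\mathcal P$, and its Bayes classifier equals $-\operatorname{sign}g$ almost everywhere on $U_0$.

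Bernoulli laws with logits $a$ and $a'$ have Kullback–Leibler divergence at most $(a-a')^2/8$. By the chain rule,
$$\operatorname{KL}(P'\|P)\le\Delta(\varepsilon):=2\varepsilon+\frac{\varepsilon^2}8+\frac{\varepsilon(2\|g\|_\infty+\varepsilon)^2}4 .$$

Let $E_T$ be the event that the learned classifier differs from $\operatorname{sign}g$ on at least half of the $\nu$-mass of $U_0$. Consistency at $P'$ and the hard margin of $g'$ give $P'(E_T)\to1$. The data processing inequality gives
$$P'(E_T)\log\frac1{P(E_T)}\le T\Delta(\varepsilon)+\log2 .$$
On $E_T$, the excess loss under $P$ is at least a positive constant that does not depend on $T$. Hence $\liminf_T\frac1T\log\mathcal E_T(P)\ge-\Delta(\varepsilon)$. Since $\mathcal E_T(P)\le1$, letting $\varepsilon\downarrow0$ completes the proof. ∎
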